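# One tree that approximates every cut within a polylogarithm of its value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kortsarz and Nutov solved undirected *Source Location* with demands at most 3 by replacing the network with a tree that has the same node-to-set flow values. For general networks, the known trees approximate flow values between node sets within a factor that grows with the number of nodes. We remove this dependence. Every undirected network with integer capacities has a single tree that approximates the maximum flow value $k$ between any two disjoint node sets within a factor $O(\log^c(k+2))$, where $c$ is an absolute constant. The same tree works for all $k$. It can be computed deterministically in time polynomial in the number of nodes and the total capacity. The proof uses the recent strong thin tree theorem. As an application, in pseudopolynomial time one can locate sources at no more than the optimal cost so that each demand is met up to a factor polylogarithmic in that demand.

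## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and positive integer capacities $u(e)$. For disjoint $A,B\subseteq V$ let $\lambda_G(A,B)$ be the maximum flow value from $A$ to $B$. In *Source Location* (SL) each node has a cost and an integer demand $d(v)$. The goal is a cheapest $S\subseteq V$ with $\lambda_G(v,S)\ge d(v)$ for all $v\notin S$. In *Simultaneous* SL [2], one flow from $S$ must deliver all these demands at once. Let $\Delta$ and $D$ denote the maximum and the sum of the demands.

Kortsarz and Nutov [11] solved SL on trees in $O(n\Delta^3)$ time. For $\Delta\le3$ they reduced general networks to trees: after the 3-edge-connected classes are shrunk, a tree with auxiliary nodes preserves every value $\lambda(v,S)$. This raises a basic question. How well can a tree represent flow values that are small but exceed 3? In particular, must the error grow with the size of the network?

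The Gomory-Hu tree [7] is exact for pairs of nodes, but it can be far off for sets. For a clique it is a star, which overestimates the degree of its center by a factor $n-1$. Räcke [18] showed that one tree can approximate all cuts within a factor polylogarithmic in $n$. His bound was improved in [3, 8, 20], and [15] is recent work on tight bounds in terms of $n$. A distribution over trees achieves $O(\log n)$ [19]. All these guarantees depend on $n$, even for cuts of constant size.

Guarantees in terms of the cut size are known for particular problems, such as Sparsest Cut and Small Set Expansion [1]. Lean and unbreakable decompositions (see [10]) also organize the small cuts of a graph. However, one small cut may cross arbitrarily many of their separations. We know of no earlier tree that approximates all small cuts within a factor independent of $n$. We prove:

**Theorem 1.1** *There are absolute constants $C,c$ such that the following holds, with $\rho(k)=C\log^c(k+2)$. For every undirected network $G$ with integer capacities there is a tree $T$ with integer capacities, whose node set contains $V$, such that for all disjoint $A,B\subseteq V$*
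$$\lambda_G(A,B)\ \le\ \lambda_T(A,B)\ \le\ \rho(\lambda_G(A,B))\cdot\lambda_G(A,B).$$
*The tree can be computed deterministically in time polynomial in $n$ and the total capacity.*

A factor $\Omega(\log n)$ is necessary on unit-capacity grids (see [20]), so $c$ cannot be smaller than 1. Our exponent is large and we have not optimized it. The theorem concerns cuts, and we claim nothing about multicommodity flows.

Source location requires many cut constraints to hold together, which is why a single tree is useful.

**Theorem 1.2** *Consider undirected networks with integer capacities and demands.*

*(i) For* SL*, one can find in time polynomial in the input size and $\Delta$ a set $S$ of cost at most the optimum, with $\lambda_G(v,S)\ge d(v)/\rho(d(v))$ for all $v\notin S$.*

*(ii) For Simultaneous* SL*, one can find in time polynomial in the input size and $D$ a set of cost at most the optimum that is feasible when the capacities are multiplied by $\rho(D)$.*

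The capacity violation obtained in [2] for Simultaneous SL is $O(\log^2n\log\log n)$.

The proof of Theorem 1.1 uses the following results. Below, $\delta(Y)$ is the number of edges leaving $Y$ and $\mathrm{vol}(Y)$ is the sum of the degrees in $Y$. All the algorithms are deterministic and run in polynomial time.

* **Thin trees** [16]. For an absolute constant $C_0$, in any $k$-edge-connected multigraph one can find a spanning tree that contains at most a $C_0/k$ fraction of every cut. This result appears in two 2026 preprints. We use it once, in Step 2 of Section 2.4.
* **Splitting off** [14]. In a graph with all degrees even, any node can be split off completely without changing the edge-connectivities between the other nodes.
* **Sparsest cut** [13]. Sparsest cut with respect to node weights has an $O(\log p)$-approximation, where $p$ is the number of nodes of positive weight.
* **Small sparse cuts** [12, 17]. If some set $Y$ has $\mathrm{vol}(Y)\le s$ and $\delta(Y)\le\gamma\,\mathrm{vol}(Y)$, then one can find $Y'\neq\emptyset$ with $\mathrm{vol}(Y')\le2s^2$ and $\delta(Y')=O(\sqrt\gamma)\,\mathrm{vol}(Y')$.
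* **Expanders** (see [9]). For an absolute constant $h$ and every $t$, one can construct a $t$-node multigraph with degrees less than $h$ in which every set of $q\le t/2$ nodes has at least $q$ leaving edges.

Hierarchies of well-linked sets come from [18, 3, 8]. Improving a clustering by merges and splits under a potential is also used in [6]. Our treatment of bottlenecks and of long path-like parts was guided by the work of Bojańczyk and Pilipczuk on tree decompositions [4, 5].

Sections 2 and 3 contain the proofs of Theorems 1.1 and 1.2.

## 2 Proof of Theorem 1.1

Replace each edge $e$ by $u(e)$ parallel edges. Components can be treated separately and joined by tree edges of capacity 0. So assume that $G$ is a connected multigraph with at least two nodes. Logarithms have base 2.

A *tree for $G$* is a tree whose leaves are the nodes of $G$. Each tree edge has capacity $\delta(U)$, where $U$ is the set of leaves on one side of it. Every such tree satisfies $\lambda_G\le\lambda_T$. Indeed, if some tree edges separate $A$ from $B$, then so does the union of the corresponding cuts of $G$.

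A *coloring* makes every node red or blue. An edge is *split* if its ends have different colors. The *size* of a coloring is its number of split edges. Its *cost* in a tree is the minimum total capacity of split tree edges, over all extensions of the coloring to the inner nodes. It suffices to find a tree in which every coloring of size $k$ has cost at most $k\rho(k)$.

The usual construction splits a cluster into clusters of half the size and joins them by a star. It pays for a cut once on each of $\log n$ levels. Our clusters will instead have half the *boundary* of their parent, or will matter little to the connectivity of that boundary. The hierarchy may then be very deep, but a cut is paid for only polylogarithmically often. The price is that the children of a cluster have to be joined by a suitable tree rather than by a star.

### 2.1 Linked sets

Fix a parameter $L$, a multiple of 16 that exceeds a large absolute constant. Let $\phi=c_0/L^2$ for a small constant $c_0>0$.

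Let $U$ be a nonempty proper node set of a connected multigraph, and consider a coloring. Let $k(U)$ be the number of split edges inside $U$. Give each edge leaving $U$ the color of its end in $U$. The more frequent color is the *majority color* of $U$, with ties broken arbitrarily. Let $m(U)$ be the number of leaving edges of the other, *minority*, color.

We call $U$ *linked* if $k(U)\ge\phi\, m(U)$ for every coloring. Single nodes are linked. If $U$ is linked and $Y$ is the set of its nodes of minority color, then
$$\delta(Y)=m(U)+k(U)\le 2k(U)/\phi. \tag{1}$$

To *round* $U$ is to give all its nodes the majority color. This removes the $k(U)$ split edges inside $U$, and it affects only $m(U)$ other edges. Hence rounding disjoint linked sets multiplies the number of split edges by at most $1/\phi$. This holds in the whole graph, and also inside any set that contains the rounded sets.

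Let $f(0)=0$ and $f(x)=x(1+\frac{\log x}{L})$. For integers $0\le y\le x\le2^{L-2}$ we have
$$x-y\le f(x)-f(y)\le2(x-y). \tag{2}$$
The *potential* of a partition is the sum of $f(\delta(P))$ over its parts $P$.

**Lemma 2.1** *Let $\delta(U)\le2^{L-3}$. Each of the following can be computed in polynomial time.*

*(i) A partition of $U$ into linked sets $P$ with $\delta(P)\le\delta(U)$, whose potential is at most $f(\delta(U))\le2\delta(U)$.*

*(ii) A* closed *partition of $U$. This is a partition into linked sets with the following property. If $P_0$ is a part or is empty, and $Y$ is the union of a family $\mathcal Y$ of other parts, then*
$$\sum_{P\in\mathcal Y}\delta(P)\le2\big(\delta(P_0\cup Y)-\delta(P_0)\big). \tag{3}$$

**Proof:** Start with the single part $U$. Apply the sparsest cut algorithm to a part, weighting each node by its number of leaving edges. There are two possible outcomes. Either the part is certified to be linked, or it is divided into two sides carrying $1\le a\le b$ of its leaving edges, with $e\le a/(8L)$ edges between them. In the second case we split the part. Both sides have boundary at most $a+b$, and by (2)
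$$f(a+e)+f(b+e)\le f(a)+f(b)+4e\le f(a+b)-\frac aL+4e\le f(a+b)-\frac1{2L}.$$
Repeating this proves (i).

For (ii), we also merge $P_0$ with $Y$ whenever (3) fails. For each $P_0$, a violation can be found by a minimum cut computation. By (2), a merge lowers the potential by at least 1. The potential never exceeds $2\delta(U)\le 2^{L-2}$, so (2) remains applicable and the process ends after polynomially many steps. □

### 2.2 Dividing a cluster

In Sections 2.2–2.5, $G$ has maximum degree at most $h$. Let $S$ be a linked set with $|S|\ge2$ and $w=\delta(S)\le2^{L-3}$.

A set $N\subseteq S$ is *small* if $\delta(N)\le w/2$. It is *safe* if no edge goes from $N$ to $V-S$ and every coloring satisfies
$$m(S)\le\frac2\phi\,k^{\rm out}+\frac\phi2\,k^{N}. \tag{4}$$
Here $k^N$ counts the split edges inside $S$ that have an end in $N$, and $k^{\rm out}=k(S)-k^N$. Subsets of safe sets are safe.

Given a partition of $S$, let $H$ be the graph obtained from $G$ by shrinking each part into a node, shrinking $V-S$ into a node $o$, and deleting loops. We identify a set of parts with its union. For $N\subseteq S$, let $\mathrm{vol}(N)$ be the number of edge ends in $N$ whose edge leaves the part containing that end. For a set of parts this is its volume in $H$.

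**Lemma 2.2** *In polynomial time one can partition $S$ into linked sets of boundary at most $2^{L-3}$, each of which is a single node, small, or safe, so that the following holds.*

*(i) If $w>2^{L/2}$, then all parts are small, and every set $Y$ of parts with $\delta(Y)\le2^{L/16}$ has $\mathrm{vol}(Y)=O(\delta(Y))$.*

*(ii) If $w\le2^{L/2}$, then we also obtain a tree for $H$ in which every coloring of size $\kappa$ has cost at most $L^{O(1)}\kappa\log(\kappa+2)$.*

For case (ii) put
$$\alpha=\lceil1+2C_0\rceil,\quad \Gamma=\lceil8\alpha\phi^{-5}\rceil,\quad M_0=4h\Gamma w,\quad M=4\alpha M_0,\quad \tau=\Big\lceil\frac{\phi w}{12}\Big\rceil,\quad Q=\frac{30M}{\phi w}.$$
Then $Q=L^{O(1)}$, $\ Q\ge1/\phi$, $\ M\le Q\tau$, and $3M\le2^{L-3}$.

Call a set *admissible* if it is a single node, is small, or, in case (ii) only, is safe with boundary at most $M_0$. We maintain a partition of $S$ into linked admissible sets, starting with single nodes. An admissible set $N$ is *improving* if $\mathrm{vol}(N)>3\delta(N)$.

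**Lemma 2.3** *Given an improving set, one can find a partition into linked admissible sets whose potential is smaller by at least 1.*

**Proof:** Let $N$ be improving. For a part $P$, let $a_P=\mathrm{vol}(P\cap N)$, and let $e_P$ be the number of edges between $P\cap N$ and $P-N$. Note that $\sum e_P\le\delta(N)$.

If $e_P\le a_P$, replace $P$ by $P-N$, which lowers its boundary by $a_P-e_P$. Otherwise keep $P$ and remove its nodes from $N$, which does not increase the boundary of $N$. Make what remains of $N$ a new part. By (2) the potential changes by at most
$$2\delta(N)-\sum_P(a_P-e_P)\le3\delta(N)-\mathrm{vol}(N)\le-1.$$
Finally apply Lemma 2.1(i) to every part. Each resulting set is contained in an admissible set whose boundary is at least as large, so it is admissible. □

The initial potential is $O(|S|)$. We may therefore restart the constructions below, with a better partition, whenever they find an improving set.

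The next lemma is our source of safe sets. For a function $Z$ on $S$, write $Z(X)$ for its sum over $X$.

**Lemma 2.4** *Let $Z:S\to\{0,\dots,h\}$. Suppose that in every coloring one of the two color classes $X\subseteq S$ has $Z(X)\le3\alpha\phi^{-3}k(S)$. Then one can find a safe set $N$, possibly empty, with $\delta(N)+Z(S-N)\le M_0$.*

**Proof:** We grow a set $Y$, initially the set of nodes of $S$ that have an edge leaving $S$. Throughout, $N=S-Y$.

Define a flow network on $G[S]$ with a source $s$ and a sink $t$. The arc $sv$ has capacity $\Gamma$ times the number of edges from $v$ to $V-S$. The arc $vt$ has capacity $Z(v)$. An edge has capacity $\Gamma$ if both its ends are in $Y$, and capacity 1 otherwise. Maintain a maximum flow and its residual network, and apply the following rules as long as possible.

1. If the set $A$ of nodes of $N$ that cannot reach $t$ is nonempty, move $A$ to $Y$.
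2. Otherwise, if a node reachable from $s$ has a neighbor $v\in N$, move $v$ to $Y$.

Consider the quantity $\delta(N)+Z(Y)$, which is at most $2hw$ at the start.

In rule 1, the edges from $A$ to $N-A$ and the arcs from $A$ to $t$ are saturated. All this flow enters $A$ from $Y$, over edges of capacity 1. So rule 1 does not increase the quantity.

Rule 2 increases the quantity by at most $2h$. It also creates an augmenting path, because $v$ can reach $t$ and the capacity of the edge to $v$ rises. The flow value never decreases and is at most $\Gamma w$. Hence at the end $\delta(N)+Z(Y)\le2hw+2h\Gamma w\le M_0$.

It remains to prove (4). Let $W$ be the set of nodes of $S$ that are not reachable from $s$ at the end. Then $N\subseteq W$, and no edge joins $N$ to $S-W$. Thus every edge from $S-W$ to $W$ carries $\Gamma$ units into $W$, and all arcs from $s$ to $W$ are saturated. In other words, $W$ receives $\Gamma$ units for each edge of $G$ that leaves $W$.

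Take a coloring, and let $X$ be the class given by the hypothesis. Let $x$ be the number of edges leaving $W$ whose inner end is in $X$. Let $k_1$ count the split edges inside $W$ that have no end in $N$. Flow conservation on $X\cap W$ gives
$$\Gamma x\le\Gamma k_1+k^N+3\alpha\phi^{-3}k(S).$$
Now give all of $W$ the color opposite to $X$. The split edges inside $W$ disappear. Each of the $x$ edges either lies inside $S$, where it may become split, or leaves $S$, where it changes $m(S)$ by at most 1. Since $S$ is linked, the original coloring satisfies
$$m(S)\le\frac{k^{\rm out}-k_1+x}{\phi}\le\frac{k^{\rm out}}\phi+\frac{4\alpha\phi^{-3}k(S)}{\Gamma\phi}\le\frac{k^{\rm out}}\phi+\frac\phi2\,k(S).$$
This implies (4). □

### 2.3 Proof of Lemma 2.2(i)

Let $K=2^{L/16}$. Take a closed walk in $H$ that traverses every edge twice. For each subwalk of $4K$ steps that avoids $o$, compute a minimum cut between its nodes and $o$. These nodes have volume at least $4K$. So if the cut has at most $K$ edges, the side containing the subwalk is improving.

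Assume that this never happens, and let $Y$ be a set of parts with $\delta(Y)\le K$. The walk makes $\mathrm{vol}(Y)-\delta(Y)$ steps inside $Y$. They form at most $K$ stretches, each shorter than $4K$. Hence $\mathrm{vol}(Y)\le5K^2$.

Now run the small sparse cut algorithm with $s=5K^2$ and a sufficiently small constant $\gamma$. If some such $Y$ has $\delta(Y)\le\gamma\,\mathrm{vol}(Y)$, we obtain a set $Y'$ with
$$3\delta(Y')<\mathrm{vol}(Y')\le50K^4\le w/2.$$
This set avoids $o$, which has degree $w$, and it is improving. So when no improving set is found, (i) holds. □

### 2.4 Proof of Lemma 2.2(ii)

We keep a family of disjoint *cores*, initially empty. A core is a set of parts that is linked in $H$, has boundary in $(w/2,M]$, and has volume at most $15M$. Let $H_1$ be $H$ with every core shrunk into a node. When an improving set is found, the cores are discarded.

**Step 1.** Compute in $H_1$ a minimum cut between each core and $o$. A cut of size less than $w/6$ gives an improving set. So we may assume that
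$$\delta(Y)\ge w/6\quad\text{for every set $Y\not\ni o$ of nodes of $H_1$ that contains a core.} \tag{5}$$

**Step 2.** The set $S$ is linked in $H_1$. By (1) and (5), any two cores are $\tau$-edge-connected in $H_1-o$. Double the edges of $H_1-o$ and split off all nodes other than cores. Take a thin spanning tree of the resulting $2\tau$-edge-connected graph, and order the cores by a depth-first traversal of this tree.

Splitting off does not increase cuts, and the traversal uses each tree edge twice. Hence any coloring of $H_1$ separates at most $2C_0k(S)/\tau$ pairs of consecutive cores.

Let $H_2$ be $H_1$ with $\tau$ new parallel edges, called *links*, between every two consecutive cores. For every coloring,
$$k_{H_2}(S)\le\alpha\,k_{H_1}(S). \tag{6}$$

*Claim. If a set $U\not\ni o$ is linked in $H$ or in $H_2$, and its boundary there exceeds $M$, then we can find an improving set.*

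To prove the claim, let $Z(v)$ count the edges of $G$ that leave $U$ from $v$. By (6), $Z(S)>M/\alpha=4M_0$.

Take a coloring of $G$ with $k=k(S)$. Round the parts, and then, in the case of $H_2$, round the cores. This recolors at most $k/\phi+k/\phi^2$ of the edge ends counted by $Z$. It leaves at most $\alpha k/\phi^2$ split edges inside $S$, links included. As $U$ is linked, one color now has $Z$-weight at most $\alpha k/\phi^3$.

So Lemma 2.4 applies. It gives a safe set $N$ with $\delta(N)\le M_0$ and $\mathrm{vol}(N)\ge Z(N)>3M_0$. This proves the claim.

**Step 3.** Build a rooted tree of linked sets of $H_2$, starting from the root $U=S$.

* If $U$ contains no core, it is a *remainder* and has no children.
* Otherwise let $z$ be the **first** core in $U$. The children of $U$ are the terminal node $z$ and the parts of a closed partition of $U-z$ in $H_2$. Continue recursively in these parts.

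By the claim, we may assume that every set $U$ in this tree has boundary at most $M$ in $H_2$. Then $U-z$ has boundary at most $3M$, so Lemma 2.1 applies. No link touches a remainder, so remainders are linked in $H$.

**Step 4.** If a remainder $U$ has $\delta(U)>w/2$, we find a new core inside it and return to Step 1.

If $U$ is a single node of $H$, it is a core. Otherwise divide $U$ into one node $v$ of $H$ and the sets that Lemma 2.1(i) gives for $U-v$ in $H$. The boundaries of these pieces sum to at most $5M$. If some piece has boundary greater than $w/2$, continue with that piece; by the claim its boundary is at most $M$. Otherwise all pieces are small. Unless one of them is improving, $\mathrm{vol}(U)\le15M$, and $U$ is a core.

**Step 5.** Now all remainders are small. Unless one is improving, each has volume at most $15M$. Call the cores and the remainders *cells*. By a minimum cut computation in each cell, check that
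$$\mathrm{vol}(Y)\le Q\,\delta(Y)\quad\text{for every set $Y$ of parts inside a cell.} \tag{7}$$
A violating set has $\delta(Y)<15M/Q\le w/2$, so it is improving.

Each return to Step 1 adds a core, so the construction ends in polynomial time. At the end there is at least one core, since $S$ is not small. The tree for $H$ is the tree of Step 3, with $o$ attached to the root and each part attached to its cell.

**The cost of a coloring.** Take a coloring of $H$ of size $\kappa$, and round all cells. By (1) and (7), the tree edges between cells and their parts cost at most $2Q\kappa/\phi$. The rounded coloring has size at most $\kappa/\phi$ in $H_1$, so it splits at most $\alpha\kappa/\phi$ edges of $H_2$.

From now on $\delta$, $k$ and $m$ refer to the rounded coloring in $H_2$. The values $\delta$ are upper bounds on the tree capacities.

*Label* each cell by its color, and label each other set of Step 3 by the color of its first core. If the label of the root differs from the color of $o$, then (5) gives $w\le6\kappa/\phi$. This pays for the tree edge at $o$.

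Let $U$ be a set of Step 3. By (1) and (5),
$$\text{if $U$ contains a core of its minority color, then }k(U)\ge\tau\ge M/Q. \tag{8}$$
Let $b(U)$ count the edges leaving $U$ whose inner end differs in color from the label of $U$. Then $b(U)\le Qk(U)$. If the label is the majority color, this holds because $U$ is linked. Otherwise it follows from (8).

Suppose that $U$ contains a core. Among the parts of the closed partition, let the *heavy* part $P_0$ be one with the largest value of $k$, provided that this value is positive. Otherwise put $P_0=\emptyset$, with $k(P_0)=b(P_0)=0$. The other parts are *light*. Let $e(U)=k(U)-k(P_0)$. Say that $U$ *flips* if $P_0\ne\emptyset$ and the labels of $U$ and $P_0$ differ.

We show that the tree edges from $U$ to its children cost at most
$$2\big(b(U)-b(P_0)\big)+5Q\,e(U)+3M\cdot[\,U\text{ flips}\,]. \tag{9}$$

Assume that $U$ is labeled red. By (8), a light part $P$ with blue label and red majority has $\delta(P)\le Qk(P)$. These parts cost at most $Qe(U)$ in total.

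Let $\mathcal Y$ be the family of light parts with blue majority, and let $Y$ be their union. Temporarily round all light parts. This changes $b(U)$ by at most $e(U)/\phi$. It leaves at most $e(U)/\phi$ split edges that are inside $U$ but not inside $P_0$. Now $Y$ is exactly the set of blue nodes in $U-P_0$.

Let $\beta$ count the edges from $Y$ that leave $U$. Let $a$ count the edges between $Y$ and $P_0$, and let $y$ count the edges between $Y$ and $U-P_0-Y$. Then
$$\delta(P_0\cup Y)-\delta(P_0)=\beta+y-a.$$
Let $b'$ be the number of edges leaving $P_0$ from blue nodes. Let $y'$ count those among them that end in $U-P_0-Y$. After the rounding, at least $\beta+b'-a-y'$ edges leave $U$ from blue nodes. Also $y+y'\le e(U)/\phi$, since all these edges are split. Therefore
$$\beta+y-a\le b(U)-b'+2e(U)/\phi.$$
By (3), the parts in $\mathcal Y$ cost at most $2(b(U)-b')+4Qe(U)$.

If $U$ does not flip, then $b'=b(P_0)$ and the edge to $P_0$ is free. If $U$ flips, then $b'\ge b(P_0)-M$ and that edge costs at most $M$. This proves (9).

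Now sum (9) along a maximal path of heavy parts that starts at a set $U$. The first two terms contribute at most $2b(U)+5Qk(U)\le7Qk(U)$.

Remainders are monochromatic, so every heavy part contains a core. The first cores along the path thus form an increasing sequence. Hence the number of flips is at most the number of color changes in the ordered list of all cores in $U$.

At each color change, either $\tau$ links inside $U$ are split, or the earlier core has $\tau$ links leaving $U$. So there are at most $(k(U)+M)/\tau$ flips. If there is any flip, then $M\le Qk(U)$ by (8). Thus the path costs $O(Q^2k(U))$.

The value of $k$ at least halves on passing to a light part. So each split edge lies inside the top sets of at most $1+\log k(S)$ paths. Since $k(S)\le\alpha\kappa/\phi$, the total cost is at most $L^{O(1)}\kappa\log(\kappa+2)$. □

### 2.5 The hierarchy

Choose a node $r$, and partition $V-r$ by Lemma 2.1(i). Apply Lemma 2.2 recursively until only single nodes remain. The sets obtained are the *clusters*. Every child is a proper subset of its parent, so the process ends. Let $H_S$ be the graph $H$ of a cluster $S$ with $|S|\ge2$.

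The next lemma replaces the usual bound on the depth of the hierarchy.

**Lemma 2.5** *For every coloring of size $k$, the sum of $m(S)$ over all clusters is $O(L^2\phi^{-2}k)$.*

**Proof:** In each cluster $S$ with $|S|\ge2$, call one child with the largest value of $k$ *heavy*, and call the others *light*. Let $e(S)$ be $k(S)$ minus the value of the heavy child.

Consider a maximal path $S_0\supset S_1\supset\dots\supset S_t$ of heavy children. It ends in a single node. Write $m_i=m(S_i)$ and $e_i=e(S_i)$, with both equal to 0 for $i\ge t$. For $i\le j\le t$, rounding $S_j$ and using that $S_i$ is linked gives
$$m_i\le(e_i+\dots+e_{j-1}+m_j)/\phi. \tag{10}$$
Suppose that $S_{l+1}$ is safe in $S_l$ and that $l<j\le t$. Rounding $S_j$ does not change $m_l$, and every newly split edge has an end in $S_{l+1}$. So (4) gives
$$m_l\le\frac2\phi(e_l+\dots+e_{j-1})+\frac\phi2\,m_j. \tag{11}$$

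A boundary cannot halve $L$ times in a row. Thus, within $L$ steps after $S_i$, the path either ends or takes a safe step. Taking $j=\min\{i+L,t\}$ in (10) and (11), we get in both cases
$$m_i\le2\phi^{-2}(e_i+\dots+e_{i+L-1})+m_{i+L}/2.$$
Since $m_i\le B:=2^L$, this remains true when each $e_l$ is replaced by $\min\{e_l,B\}$. Summing over all $i$ and all paths yields
$$\sum_Sm(S)\le4L\phi^{-2}\sum_S\min\{e(S),B\}\le4L\phi^{-2}\Big(k+\sum_{P\text{ light}}\min\{k(P),B\}\Big).$$

A split edge lies inside at most $L+1$ light clusters with $k(P)<B$, because these values at least double from one such cluster to the next. The clusters with $k(P)\ge B$ form a forest with at most $k/B$ leaves. Every light member of this forest has its heavy sibling in the forest, so there are at most $k/B$ light members. Hence the last sum is at most $(L+2)k$. □

Given a tree $T_S$ for each $H_S$, we obtain a tree for $G$ as follows. For each child $P$ of $S$ with $|P|\ge2$, identify the leaf $P$ of $T_S$ with the leaf $o$ of $T_P$. Then join $r$ and the top clusters to one new node.

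A coloring of $G$ of size $k\ge1$ induces a coloring of each $H_S$. Every part gets its majority color, and $o$ gets the majority color of $S$. These colorings agree at the identified leaves.

Let $\kappa_S$ be the size of the coloring of $H_S$. Each of its split edges is either a split edge of $G$ between two children of $S$, or a minority edge of $S$ or of a child. So by Lemma 2.5,
$$\sum_S\kappa_S\le L^{c_1}k \tag{12}$$
for an absolute constant $c_1$. The cost in the combined tree is at most $2h\le 2hk$ plus the sum of the costs in the trees $T_S$.

### 2.6 Arbitrary degrees and all cut sizes

Let $G$ now have arbitrary degrees. Form $G'$ by replacing each node $v$ with an expander $X_v$ on $\deg(v)$ nodes, and attaching the edges of $v$ to distinct nodes of $X_v$. Then $G'$ has maximum degree at most $h$ and at most $h|E|$ edges. A coloring of $G$ lifts to a coloring of $G'$ of the same size.

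**Lemma 2.6** *A tree $T'$ for $G'$ can be turned into a tree for $G$ in which every coloring costs at most twice as much as its lift costs in $T'$.*

**Proof:** Choose a node $t_v$ of $T'$ such that each component of $T'-t_v$ contains at most half of $X_v$. Attach $v$ to $t_v$ as a leaf. Then repeatedly delete the leaves that are not in $V$, and recompute the capacities.

For an edge of $T'$, the new cut arises by moving at most half of each $X_v$ to the side of $t_v$. By expansion, this does not increase the cut.

Take an optimal extension of the lifted coloring to $T'$, and suppose that $v$ and $t_v$ have different colors. Consider the first split tree edge on each path from $t_v$ to $X_v$. If $q$ nodes of $X_v$ lie beyond such an edge, then $q\le|X_v|/2$, so at least $q$ edges of $X_v$ contribute to its capacity. These numbers $q$ sum to $\deg(v)$. Hence the new leaf edges together cost no more than the split edges of $T'$. □

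Define an algorithm $\mathcal A(G,L)$ as follows.

1. Form $G'$ and build its hierarchy with parameter $L$.
2. Call a cluster $S$ *large* if $\delta(S)>2^{L/2}$. For a large cluster let $T_S=\mathcal A(H_S,L^2)$. For the other clusters take $T_S$ from Lemma 2.2(ii).
3. Combine these trees as in Section 2.5, and apply Lemma 2.6.

We run $\mathcal A(G,L_0)$ for a large constant $L_0$. At recursion depth $i$ the parameter is $L_i=L_0^{2^i}$.

**Running time.** Each $H_S$ has at most $|E(G')|$ edges. So there are no large clusters at depth $i$ once $2^{L_i/2}\ge h^{i+1}|E|$. Hence all parameters used are $O(\log^2(|E|+1))$.

The children of a large cluster $S$ are small. They can therefore be divided into two groups, each carrying at least a quarter of the edges leaving $S$. Since $S$ is linked, at least $\phi\delta(S)/4$ edges join different children.

An edge joins two different children of at most one cluster. So the total size of the instances grows by a factor of at most $L_i^{O(1)}$ from depth $i$ to depth $i+1$. As $\prod_{l\le i}L_l\le L_i^2$, the total size is polynomial, and so is the running time.

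**Cost.** Take a coloring of size $k\ge1$, and follow the induced colorings through the recursion. Put $k_0=k$ and $k_{i+1}=L_i^{c_1}k_i$. By (12), the colorings of all graphs $H_S$ formed at depth $i$ have total size at most $k_{i+1}$.

Let $j$ be the least index with $k\le2^{L_j/32}$. Then $L_j=O(\log^2(k+2))$. Since $L_0$ is large,
$$k_{j+1}\le L_j^{2c_1}k\le2^{L_j/16}.$$

Consider a large cluster $S$ at depth $j$, and give all inner nodes of $T_S$ the color of $o$. The cost is at most the volume of the parts of the other color. By Lemma 2.2(i) this is $O(\kappa_S)$. So the recursion below depth $j$ need not be examined.

For the other clusters at depths $0,\dots,j$ we use Lemma 2.2(ii). Lemma 2.6 loses a factor of 2 per depth. The total cost is therefore at most
$$2^{j+1}\Big(O(k_{j+1})+\sum_{i=0}^jL_i^{O(1)}\,k_{i+1}\log(k_{i+1}+2)\Big)\le L_j^{O(1)}k\le k\cdot C\log^c(k+2).$$
Applying this bound to a minimum cut between $A$ and $B$ completes the proof of Theorem 1.1. □

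## 3 Proof of Theorem 1.2

For (i), lower every capacity that exceeds $\Delta$ to $\Delta$. This does not change the feasible solutions. Compute the tree $T$ of Theorem 1.1, and give its auxiliary nodes demand 0 and infinite cost. Solve SL on $T$ exactly by the dynamic program of [11], and let $S$ be the result.

Every solution for $G$ is a solution for $T$, so the cost of $S$ is at most the optimum. For $v\notin S$, put $\lambda=\lambda_G(v,S)$. Then $d(v)\le\lambda_T(v,S)\le\lambda\rho(\lambda)$. So either $\lambda\ge d(v)$, or $\lambda\ge d(v)/\rho(\lambda)\ge d(v)/\rho(d(v))$.

For (ii), truncate the capacities at $D$ and construct $T$ in the same way. By the Max-Flow-Min-Cut Theorem, $S$ is feasible if and only if every set $X$ disjoint from $S$ has cut capacity at least its total demand. Hence every solution for $G$ is again a solution for $T$.

On $T$ the problem is solved exactly by dynamic programming. The state of a subtree is the net flow on the edge above it, which is an integer in $[-D,D]$. Let $S$ be the resulting optimum, and let $X\subseteq V-S$ have cut capacity $k$ in $G$. The total demand of $X$ is at most
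$$\min\{D,\ \lambda_T(X,V-X)\}\le\min\{D,\ k\rho(k)\}\le k\rho(D).$$
Thus $S$ is feasible after the capacities are multiplied by $\rho(D)$. □
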